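\documentclass[letterpaper,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,fullpage,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\allowdisplaybreaks
\begin{document}
\title{Local Entropy and the Sample Complexity of Stochastic Nonconvex Constrained Optimization under Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual $\mathcal O(\epsilon^{-4})$ sample bound for stochastic nonconvex optimization with deterministic convex constraints ignores the shape of the feasible set. We study how the number of gradient samples needed for an $\epsilon$-stationary point depends on this set. The objective is $L$-smooth with initial gap $\Delta$, each sample carries fresh $N(0,\sigma^2I)$ noise, and $\epsilon$ is small. For every compact convex set that contains a ball of radius $\sqrt{\Delta/L}$ and polylogarithmic dimension, we prove that every randomized algorithm needs $\Omega\big(L\Delta\epsilon^{-2}(1+\sigma^2H\epsilon^{-2})\big)$ samples, where $H$ is the local metric entropy of the set at a scale of order $\epsilon/L$. A feasible method with inexact projections attains the same expression with the local Gaussian dimension in place of $H$. The two bounds agree up to constants for Euclidean balls, cubes and nuclear-norm balls. On the simplex in $\R^n$, with $L=\Delta=\sigma=1$ and $n\ge\epsilon^{-3}$, the optimal number of samples has order exactly $\epsilon^{-6}\log n$. For objectives with suitably bounded gradient, a multilevel method attains the entropy bound up to logarithms whenever the entropy grows at most cubically in the inverse scale.
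\end{abstract}

\section{INTRODUCTION}
Resource allocation and the training of sparse or low-rank models lead to problems in which the objective is nonconvex and observed through noise, while the constraints are convex and known exactly. Consider
\begin{align}\label{p0}
\min_{x\in\Theta}\ f(x),\qquad \Theta\triangleq\{x\in X\mid \phi_i(x)\le0,\ i=1,\dots,m\},
\end{align}
where $X\subset\R^n$ is convex and compact, each $\phi_i:\R^n\to\R$ is convex, and $f$ is smooth and available only through samples of its gradient. We call $x\in\Theta$ \emph{$\epsilon$-stationary} if
\begin{align}\label{res}
\cR(x)\triangleq L\big\|x-\Pi_\Theta\big(x-\tfrac1L\nabla f(x)\big)\big\|\le\epsilon,
\end{align}
where $L$ is the Lipschitz constant of $\nabla f$.

Boroun and Jalilzadeh \cite{BJ} solve \eqref{p0} with growing batches and inexact projections, and use a Slater point to keep the iterates feasible. They obtain a bound of $\mathcal O(\epsilon^{-4})$ samples (their tolerance bounds the squared residual, so they write $\mathcal O(\epsilon^{-2})$). The bound depends on $\Theta$ through its size and on the noise through its total variance $\tau^2$. If every coordinate carries noise of variance $\sigma^2$, then $\tau^2=n\sigma^2$.

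This leaves two questions. First, is such a bound optimal on the \emph{given} set $\Theta$, and for noise that is additive and Gaussian, as in the experiments of \cite{BJ}? Second, how many samples can be saved when the constraints rule out most directions? We address both through the local geometry of $\Theta$ at the length $\epsilon/L$ of one gradient step. We first fix notation and review earlier work.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\cB(x,r)$ for the closed ball, and $\Pi_\Theta$ for the projection onto $\Theta$. The diameter of $\Theta$ is $D$. A set is $r$-separated if its distinct points are at distance at least $r$. The Gaussian width of a set $U$ is $w(U)=\E\sup_{u\in U}\langle g,u\rangle$ with $g\sim N(0,I)$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We put $T_\epsilon\triangleq L\Delta/\epsilon^2$ and assume $T_\epsilon\ge1$.

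\subsection{Related Works}
Sample bounds of order $\epsilon^{-4}$ are known for methods with exact projections \cite{GLZ,GL,DD}, with inexact projections \cite{BJ}, and, up to logarithms, with a single projection \cite{Deng}. They do not exploit the shape of $\Theta$ to suppress noise. Non-Euclidean methods \cite{GLZ,ZH} can reduce the dependence on $n$, but they use a different measure of stationarity.

For unconstrained problems, the lower bound $\Omega(L\Delta\epsilon^{-2})$ with exact gradients is due to \cite{CDHS}; see \cite{Bar} for deterministic constrained problems. The closest result to ours is the bound $\Omega(\tau^2L\Delta\epsilon^{-4})$ of \cite{Arj}. There the domain is the whole space, the dimension is polynomial in $1/\epsilon$, and the noise depends on the query so as to conceal the next useful direction. That construction does not apply to a prescribed set or to isotropic noise. The lower bounds of \cite{DS} concern stochastic gradient descent and its variants. In fixed dimension, faster methods exist for exact oracles \cite{Vav,BM}, so some hypothesis on the dimension is to be expected.

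Our geometric quantities come from the estimation of one Gaussian mean in a convex set. Localized widths control the least-squares estimator \cite{Cha}, and local entropy determines the minimax rate \cite{Ney}. The proof of Theorem \ref{th:width} uses this localization, and Theorem \ref{th:multi} builds on Dudley's chaining \cite{Dud}. The lower bound borrows chains of hidden directions from \cite{CDHS,Arj}, Fano's method for Gaussian oracles from \cite{RR}, and smoothing by infimal convolution from \cite{GN}. Long hidden paths in few dimensions also appear in local search \cite{HY}. The new ingredient is a smooth binary counter that makes the same estimation problem recur order $T_\epsilon$ times, at the cost of only a constant factor in $L\Delta$.

\subsection{Contributions}
Let $N^*(\epsilon)$ be the optimal number of samples under $N(0,\sigma^2I)$ noise. Let $H(r)$ and $d(r)$ be the local entropy and local Gaussian dimension of $\Theta$ (Definition \ref{def:geo}). Suppose that $T_\epsilon$ exceeds an absolute constant and that $\Theta$ contains a ball of radius $\sqrt{\Delta/L}$ and polylogarithmic dimension. Theorems \ref{th:width} and \ref{th:main} give
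\begin{align}\label{sandwich}
c\,\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\sigma^2H(C\epsilon/L)}{\epsilon^2}\Big)\ \le\ N^*(\epsilon)\ \le\ C\,\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\sigma^2d(\epsilon/L)}{\epsilon^2}\Big).
\end{align}
The lower bound is the main result. It holds for all randomized algorithms, even if they know $\Theta$ and query outside it. When $H$ and $d$ are comparable, no algorithm improves by more than a constant factor on a sequence of inexact projections with a fresh batch for each. Our results have the following consequences.
\begin{itemize}
\item On every set as above, the bound $\tau^2L\Delta\epsilon^{-4}$ for noise of total variance $\tau^2$ cannot be improved. This holds already for Gaussian noise that does not depend on the query (Corollary \ref{cor:var}).
\item If the ball has full dimension, then $N^*(\epsilon)\asymp T_\epsilon(1+n\sigma^2/\epsilon^2)$. We also determine the order for nuclear-norm balls (Corollary \ref{cor:ball}).
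\item On the simplex and the $\ell_1$ ball, $N^*(\epsilon)\asymp\epsilon^{-6}\log n$ when $L=\Delta=\sigma=1$ and $n\ge\epsilon^{-3}$ (Corollary \ref{cor:lp}). These constraints replace the factor $n$ by $\epsilon^{-2}\log n$, and no further saving is possible.
\item For objectives with bounded gradient, a multilevel method attains the lower bound up to logarithms on some sets where $d$ is much larger than $H$. On high-dimensional $\ell_p$ balls with $1\le p\le6/5$, the optimal exponent of $1/\epsilon$ is $4+2p/(2-p)$ (Theorem \ref{th:multi} and Corollary \ref{cor:lp}).
\end{itemize}
We do not claim that the bounds match for every set. We count gradient samples only, and the multilevel method is not claimed to be computationally efficient.

Section \ref{sec:upper} proves the upper bounds, Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:ex} treats the examples.

\subsection{Assumptions and Definitions}
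\begin{assumption}\label{as1}
The following statements hold.
\begin{itemize}
\item[(i)] The set $\Theta\subset\R^n$ is compact, convex and known, and a point $x_0\in\Theta$ is given.
\item[(ii)] The function $f:\R^n\to\R$ has $L$-Lipschitz gradient, and $f(x_0)-\min_\Theta f\le\Delta$.
\item[(iii)] A query at $x$ returns $\nabla f(x)+\xi$. Conditionally on the past, $\xi$ is $\sigma$-sub-Gaussian: $\E e^{\langle v,\xi\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v\in\R^n$.
\end{itemize}
\end{assumption}

\begin{definition}[Sample complexity]
Let each query receive an independent $\xi\sim N(0,\sigma^2I)$. Then $N^*(\epsilon)$ is the least number of queries with which some randomized algorithm returns an $\epsilon$-stationary point with probability at least $2/3$, for every pair $(f,x_0)$ satisfying Assumption \ref{as1}. Queries may be made anywhere in $\R^n$. Function values are not observed, and a noise realization cannot be reused.
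\end{definition}

\begin{definition}[Local geometry]\label{def:geo}
The local entropy $H(r)$ is the largest value of $\log|U|$ over all $x\in\Theta$ and all $(r/2)$-separated sets $U\subset\Theta\cap\cB(x,r)$. The local Gaussian dimension and the cubic envelope of $H$ are
\[
d(r)\triangleq r^{-2}\sup_{x\in\Theta}w\big(\Theta\cap\cB(x,r)\big)^2,\qquad H_3(r)\triangleq\sup_{0<s\le r}(s/r)^3H(s).
\]
\end{definition}

Shrinking $U$ toward $x$ shows that $H$ is nonincreasing. The functions $r^2d(r)$ and $r^3H_3(r)$ are nondecreasing. We use the following standard facts. Parts (i) and (ii) can be found in \cite{Ver}, part (iii) in \cite{RH}, and part (iv) in \cite{Sch}. Part (v) follows from the data-processing inequality.

\begin{lemma}\label{facts}
\begin{itemize}
\item[(i)] A maximal $s$-separated subset of a $k$-dimensional ball of radius $R$ is an $s$-net of the ball. Its size lies between $(R/s)^k$ and $(1+2R/s)^k$.
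\item[(ii)] (Sudakov) $H(r)\le Cd(r)$. (Talagrand) If $\xi$ is $\sigma$-sub-Gaussian and $U$ is a bounded set containing $0$, then $\E\sup_{u\in U}\langle\xi,u\rangle^2\le C\sigma^2w(U)^2$.
\item[(iii)] For $1\le l\le n/8$ there is a set $U\subset\{0,1\}^n$ of vectors with $l$ ones and pairwise Hamming distances at least $l/2$, such that $\log|U|\ge\frac l8\log(1+\frac n{2l})$.
\item[(iv)] For $1\le p<2$ and $0<s\le1$, the unit $\ell_p$ ball of $\R^n$ is covered by at most $\exp\big(C_ps^{-2p/(2-p)}\log(2n)\big)$ Euclidean balls of radius $s$.
\item[(v)] For probability measures $\mathbb P,\mathbb P'$ and an event $\mathcal E$, we have $\mathbb P(\mathcal E)\log\frac1{\mathbb P'(\mathcal E)}\le\mathrm{KL}(\mathbb P\|\mathbb P')+\log2$.
\end{itemize}
\end{lemma}

\section{CONVERGENCE ANALYSIS}\label{sec:upper}
Algorithm \ref{alg1} is the mini-batch method of \cite{GLZ} with the feasible inexact projections of \cite{BJ}. We show that its batches only need to control the noise along short feasible displacements.

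\begin{algorithm}[htbp]
\caption{Mini-batch gradient method with inexact projections}\label{alg1}
{\bf input:} $x_0\in\Theta$, horizon $T$, batch size $N$, tolerance $\rho\ge0$;\\
{\bf for} $t=0,\dots,T-1$ {\bf do}\\
(1)\quad let $g_t$ be the average of $N$ samples at $x_t$;\\
(2)\quad find $x_{t+1}\in\Theta$ minimizing $\langle g_t,u-x_t\rangle+\frac L2\|u-x_t\|^2$ over $u\in\Theta$ to within $\rho$;\\
{\bf end for}\\
{\bf Output:} $\hat x$ drawn uniformly from $x_0,\dots,x_{T-1}$.
\end{algorithm}

\begin{theorem}\label{th:width}
Under Assumption \ref{as1}, the output of Algorithm \ref{alg1} satisfies, for every $r>0$,
\begin{align}\label{ub}
\E[\cR(\hat x)^2]\le\frac{2L\Delta}T+4L\rho+2L^2r^2+\frac{C\sigma^2d(r)}N.
\end{align}
In particular, $N^*(\epsilon)\le CT_\epsilon\big(1+\sigma^2d(\epsilon/L)/\epsilon^2\big)$.
\end{theorem}

\begin{proof}
Fix $t$. Let $\psi(u)=\langle\nabla f(x_t),u-x_t\rangle+\frac L2\|u-x_t\|^2$, let $p$ minimize $\psi$ over $\Theta$, and put $e=\psi(x_{t+1})-\psi(p)$. Strong convexity gives $\psi(p)\le-\cR(x_t)^2/(2L)$ and $\|x_{t+1}-p\|^2\le2e/L$. By smoothness,
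\begin{align}\label{desc}
f(x_{t+1})\le f(x_t)-\cR(x_t)^2/(2L)+e.
\end{align}
Let $\bar\xi=g_t-\nabla f(x_t)$ and $Y=\sup\{\langle\bar\xi,p-u\rangle\mid u\in\Theta\cap\cB(p,r)\}\ge0$. Step (2) and the convexity of $\Theta$ imply
\[
e\le\rho+\langle\bar\xi,p-x_{t+1}\rangle\le\rho+Y\Big(1+\frac{\|x_{t+1}-p\|}r\Big)\le\rho+Y+\frac e2+\frac{Y^2}{Lr^2}.
\]
Hence $e\le2\rho+Lr^2+3Y^2/(Lr^2)$. Given the past, $p$ is fixed and $\bar\xi$ is $(\sigma/\sqrt N)$-sub-Gaussian. Lemma \ref{facts}(ii) therefore gives $\E Y^2\le C\sigma^2r^2d(r)/N$. Summing \eqref{desc} proves \eqref{ub}.

Now take $T=\lceil24T_\epsilon\rceil$, $\rho=\epsilon^2/(48L)$ and $r=\epsilon/(5L)$. Since $d(r)\le25d(\epsilon/L)$, a batch size $N\le C(1+\sigma^2d(\epsilon/L)/\epsilon^2)$ makes each term of \eqref{ub} at most $\epsilon^2/12$. Markov's inequality completes the proof.
\end{proof}

\begin{remark}
Step (2) can be implemented as in \cite{BJ}. Let $x^\circ\in X$ satisfy $\phi_i(x^\circ)\le-s<0$ for all $i$. Suppose an inner solver returns $u\in X$ with suboptimality and constraint violation at most $\eta$. For $\kappa=\eta/(\eta+s)$, the point $(1-\kappa)u+\kappa x^\circ$ is feasible. By convexity, its suboptimality is at most $\eta$ plus $\kappa$ times that of $x^\circ$.
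\end{remark}

\subsection{Multilevel Sampling}
The quantity $d(r)$ can greatly exceed $H(r)$ when $\Theta$ has much structure at scales below $r$. Resolving those scales needs large batches. However, an old gradient estimate remains accurate when it is tested against a very short vector, so these batches can be renewed rarely.

Suppose that $\|\nabla f\|\le G$ on $\Theta$, where $G\ge\epsilon$. Put
\[
I=\Big\lceil\log_2\frac{32G}\epsilon\Big\rceil,\qquad r=\frac\epsilon{192IL},\qquad\theta_i=2^{-i}r,\qquad T=\Big\lfloor\frac{4\Delta}{\epsilon r}\Big\rfloor+1.
\]
For $0\le i\le I$, let $\cN_i\subset\Theta$ be a $\theta_i$-net of minimum size, and let $\nu_i(u)$ be a point of $\cN_i$ nearest to $u$. The batch sizes are
\[
N_i=1+\Big\lfloor\frac{18\sigma^2}{4^iL^2r^2}\log\big(6(I+1)T|\cN_i|^2\big)\Big\rfloor.
\]

\begin{algorithm}[htbp]
\caption{Multilevel sampling}\label{alg2}
{\bf input:} $x_0\in\Theta$;\\
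{\bf for} $t=0,\dots,T-1$ {\bf do}\\
(1)\quad for each $0\le i\le I$ such that $2^i$ divides $t$, set $g^i$ to the average of $N_i$ new samples at $x_t$;\\
(2)\quad define $\Phi(u)=\langle g^0,\nu_0(u)\rangle+\sum_{i=1}^I\langle g^i,\nu_i(u)-\nu_{i-1}(u)\rangle$;\\
(3)\quad let $x_{t+1}$ minimize $\Phi$ over $\Theta\cap\cB(x_t,r)$;\\
(4)\quad if $\Phi(x_{t+1})-\Phi(x_t)>-\epsilon r/2$, stop and return $x_t$;\\
{\bf end for}\\
{\bf Output:} $x_T$, if the loop has not stopped.
\end{algorithm}

\begin{theorem}\label{th:multi}
Suppose Assumption \ref{as1} holds, $\epsilon\le LD$, and $\|\nabla f\|\le G$ on $\Theta$ with $\epsilon\le G\le L\Delta/\epsilon$. With probability at least $2/3$, Algorithm \ref{alg2} returns an $\epsilon$-stationary point. It uses
\[
\tilde{\mathcal O}\Big(T_\epsilon\big(1+\sigma^2H_3(\epsilon/L)/\epsilon^2\big)\Big)
\]
samples, where $\tilde{\mathcal O}$ hides an absolute power of $\log(T_\epsilon+LD/\epsilon)$.
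\end{theorem}

\begin{proof}
Let $V_i$ consist of the differences of length at most $3\theta_i$ between a point of $\cN_i$ and a point of $\cN_{\max\{i-1,0\}}$. Then $|V_i|\le|\cN_i|^2$. For the error $\bar\xi$ of one batch of level $i$ and for $v\in V_i$,
\[
\mathbb P\big(|\langle\bar\xi,v\rangle|>Lr^2\big)\le2\exp\Big(-\frac{N_i4^iL^2r^2}{18\sigma^2}\Big)\le\frac1{3(I+1)T|\cN_i|^2}.
\]
With probability at least $2/3$ none of these events occurs, and we assume this from now on.

At iteration $t$, the vector $g^i$ was sampled within distance $2^ir$ of $x_t$. Thus, for $v\in V_i$,
\[
|\langle g^i-\nabla f(x_t),v\rangle|\le Lr^2+L\,2^ir\cdot3\theta_i=4Lr^2.
\]
For $u\in\Theta\cap\cB(x_t,r)$, the difference $\Phi(u)-\Phi(x_t)$ involves $2I+1$ such vectors. Their signed sum is $\nu_I(u)-\nu_I(x_t)$. Consequently,
\begin{align}\label{chain}
|\Phi(u)-\Phi(x_t)-\langle\nabla f(x_t),u-x_t\rangle|\le12ILr^2+2G\theta_I\le\epsilon r/8.
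\end{align}

Suppose $\cR(x_t)>\epsilon$ and put $p=\Pi_\Theta(x_t-\nabla f(x_t)/L)$. Then $\|p-x_t\|>r$ and $\langle\nabla f(x_t),p-x_t\rangle\le-\epsilon\|p-x_t\|$. Applying \eqref{chain} to the point of $[x_t,p]$ at distance $r$ from $x_t$ shows that the algorithm does not stop. Whenever it does not stop, \eqref{chain} gives
\[
f(x_{t+1})-f(x_t)\le-3\epsilon r/8+Lr^2/2\le-\epsilon r/4.
\]
It therefore stops within $T$ iterations, at an $\epsilon$-stationary point.

It remains to count samples. Since $2^I\le64G/\epsilon\le T$, their number is at most $2T\sum_i2^{-i}N_i$. For $x\in\Theta$, the set $\Theta\cap\cB(x,s)$ is covered by at most $e^{H(s)}$ balls of radius $s/2$ centered in $\Theta$. Iterating this gives $\log|\cN_i|\le\lceil\log_2(D/\theta_i)\rceil H(2\theta_i)$. Finally, $8^{-i}H(2\theta_i)\le(96I)^3H_3(\epsilon/L)$, $H_3(\epsilon/L)\ge\log2$ and $T\le CIT_\epsilon$. Substituting these estimates proves the claim.
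\end{proof}

\section{LOWER COMPLEXITY BOUND}\label{sec:lower}
Let $r$ be of order $\epsilon/L$. Identifying one of $e^h$ points at mutual distances of order $r$, from gradients that differ by order $\epsilon$, takes about $\sigma^2h/\epsilon^2$ samples. We want to force this task on the algorithm order $T_\epsilon$ times.

The usual chain retains every direction that has been discovered. This is impossible on a set such as the simplex, where a single hard direction already uses a constant fraction of the available mass. We therefore reuse one subspace for all the hard directions, and record progress in a binary counter with $\mathcal O(\log T_\epsilon)$ digits.

\begin{definition}\label{def:sys}
An \emph{$r$-code} is a finite set whose distinct points are at distances in $[10r,80r]$. A \emph{code system} of scale $r$ and depth $J$ consists of mutually orthogonal subspaces $W_j,W_j'$ for $0\le j\le J$, together with $r_j$-codes $\cC_j\subset W_j$ and $\cC_j'\subset W_j'$, where $r_j=2^{j/2}r$. We call $W_j,W_j'$ the \emph{registers} of level $j$. The \emph{body} of the system is the product set
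\[
\cP=\sum_{j=0}^J\big(\operatorname{conv}\cC_j+\operatorname{conv}\cC_j'\big).
\]
\end{definition}

\subsection{A Smooth Counter}
In this subsection $r=1$. Fix a smooth nonincreasing function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. A \emph{key} is a codeword $K$ in a register $W$ of some level $j$. For each key define
\[
t_K(x)=\frac{\|\Pi_Wx-K\|}{r_j},\qquad\alpha_K=\chi(t_K-1),\qquad\beta_K=\chi(t_K),\qquad\pi_K=2^{3j/4}(80^2-t_K^2).
\]
The \emph{gates} $\alpha_K,\beta_K$ are smooth and vanish where $t_K\ge3$. Moreover, $\beta_K>0$ implies $\alpha_K=1$. The \emph{reward} $\pi_K$ is nonnegative on $\cP$.

A \emph{counter} is a pair of functions $(Q,S)$, defined recursively. At level $-1$ it is $(0,1)$, and we put $D_{-1}=0$. A counter of level $j$ is built from two counters $(Q',S')$ and $(Q'',S'')$ of level $j-1$, and from two keys $A\in\cC_j$ and $B\in\cC_j'$:
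\begin{equation}\label{counter}
\begin{aligned}
U_A&=(1-\alpha_A)(Q'+S'\pi_A)+\alpha_A(D_{j-1}+\pi_A),&\qquad Q&=U_A+\beta_AU_B,\\
U_B&=(1-\alpha_B)(Q''+S''\pi_B)+\alpha_B(D_{j-1}+\pi_B),&S&=\beta_A\beta_B.
\end{aligned}
\end{equation}
We also put $D_j=2D_{j-1}+2\cdot80^2\cdot2^{3j/4}$.

The function $Q$ measures progress, and $S=1$ signals completion. Completing the first subcounter reveals $A$. As $x$ approaches $A$, the gate $\alpha_A$ replaces that subcounter by a constant, which frees its registers. The gate $\beta_A$ then starts the second subcounter in the same registers.

Fix a counter $(Q,S)$ of level $J$. List its keys recursively in this order: the keys of $Q'$, then $A$, then the keys of $Q''$, then $B$. This gives $K_1,\dots,K_M$ with $M=2^{J+2}-2$. Keys in different positions are regarded as distinct even if their codewords coincide. Exactly $2^J$ keys belong to $\cC_0$. For $1\le i\le M+1$, let $Q_i$ be obtained from $Q$ by setting the gates of $K_i,\dots,K_M$ identically to zero. Thus $Q_{M+1}=Q$. We write $\nabla_j$ for the gradient along $W_j+W_j'$.

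\begin{lemma}\label{lem:counter}
There is an absolute constant $\Lambda\ge1$ for which the following hold on $\cP$.
\begin{itemize}
\item[(i)] For all $i$ and $j$, we have $0\le Q_i\le\Lambda2^J$, $\|\nabla_jQ_i\|\le\Lambda r_j$ and $\|\nabla^2Q_i\|\le\Lambda$.
\item[(ii)] The function $Q_i$ does not depend on the keys $K_l$ with $l>i$. If $K_i$ is a key in $\cC_0$, replacing it by another element of $\cC_0$ changes $\nabla Q_i$ by at most $\Lambda$ in norm.
\item[(iii)] If $S(x)<1$, there is a feasible direction $v$ of $\cP$ at $x$ with $\|v\|\le2$ and $\langle\nabla Q(x),v\rangle\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The argument is unaffected if both gates of some keys are set to zero. By induction, a counter of level $j$ satisfies $0\le Q\le D_j$. Also $D_j=2^j\cdot12800\sum_{l=0}^j2^{-l/4}\le Cr_j^2$. Rewrite \eqref{counter} as
\begin{align}\label{split}
Q=\omega'Q'+\omega''Q''+E,\qquad\omega'=1-\alpha_A,\quad\omega''=\beta_A(1-\alpha_B).
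\end{align}
The weights are nonnegative, satisfy $\omega'+\omega''\le1$, and depend only on level $j$. Their first and second derivatives have norms at most $C/r_j$ and $C/r_j^2$.

The remainder $E$ depends only on levels $j$ and $j-1$. It is a sum of a bounded number of terms, each a product of a bounded number of gates with one of $\pi_A,\pi_B,D_{j-1}$. Hence $\|\nabla E\|\le Cr_j$ and $\|\nabla^2E\|\le C$. We claim that
\begin{align}\label{blocks}
\|\nabla_lQ\|\le Cr_l,\qquad\|\nabla_l\nabla_{l'}Q\|\le Cr_{l'}/r_l\qquad(0\le l'\le l\le j).
\end{align}

For $l=j$, the first bound follows from \eqref{split} and $0\le Q',Q''\le Cr_j^2$. For $l=j-1$, the bound for the subcounters is increased only by the contribution of $E$. For $l\le j-2$, the term $E$ contributes nothing, and the bound is inherited with the same constant because $\omega'+\omega''\le1$. So the constant does not grow with $j$.

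For the second bound with $l=j$, we obtain terms of size $Cr_j^{-2}\cdot r_j^2$ if $l'=j$, and of size $Cr_j^{-1}\cdot r_{l'}$ if $l'<j$. The term $E$ contributes only when $l'\ge j-1$. The cases $l=j-1$ and $l\le j-2$ are handled as before. This proves \eqref{blocks}. The matrix of block norms has entries at most $C2^{-|l-l'|/2}$, so $\|\nabla^2Q\|\le C$.

(ii) Let $l>i$. The gates of $K_l$ are zero, so $K_l$ can enter $Q_i$ only through $\pi_{K_l}$. We check that the coefficient of $\pi_{K_l}$ contains the factor $\beta_{K_{l-1}}$, which is also zero. If $K_l$ has positive level, this factor occurs in $S'$ or $S''$. If $K_l$ is a $B$-key of level $0$, it is the factor $\beta_A$. Otherwise $K_l$ is the first key of some subcounter $Q''$, and this subcounter is multiplied by the gate $\beta_A$ of the key that immediately precedes it.

Now let $K_i$ be a key in $\cC_0$. Unrolling \eqref{split} shows that $K_i$ enters $Q_i$ only through a term $\omega\pi_{K_i}$, where $\omega$ is a product of one weight from each level $1,\dots,J$. We have $0\le\omega\le1$ and $\|\nabla\omega\|\le C\sum_jr_j^{-1}\le C$. Since $\pi_{K_i}$ and its gradient are bounded by $C$, the claim follows.

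(iii) We prove the following by induction on the level $j$. If $S(x)<1$, there is a feasible direction $v=\sum_{l\le j}v_l$, with $v_l\in W_l+W_l'$ and $\|v_l\|\le2^{-l/4}$, such that $\partial_vQ\ge1$ and $\partial_vS\ge0$. This suffices because $\sum_{l\ge0}2^{-l/2}\le4$. At level $-1$ there is nothing to prove.

Suppose first that $\beta_A(x)<1$, so that $t_A>1$. Let $v_j$ have length $2^{-j/4}$ and point from $\Pi_{W_j}x$ toward $A$. Along $v_j$ the gates of $A$ do not decrease, and $\pi_A$ increases at rate $2t_A\ge1$. Moreover,
\[
\frac{\partial U_A}{\partial\alpha_A}=D_{j-1}-Q'+(1-S')\pi_A\ge0,\qquad U_B\ge0.
\]
Therefore $\partial_{v_j}Q\ge\alpha_A+(1-\alpha_A)S'$. If $\alpha_A=1$ or $S'=1$, take $v=v_j$. Otherwise $\beta_A=0$, and the induction hypothesis gives a direction $v'$ for $(Q',S')$. It satisfies
\[
\partial_{v'}Q=(1-\alpha_A)(\partial_{v'}Q'+\pi_A\partial_{v'}S')\ge1-\alpha_A,
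\]
so $v=v_j+v'$ has $\partial_vQ\ge1$.

Suppose next that $\beta_A(x)=1$ and $\beta_B(x)<1$. Then $\alpha_A=1$, so $U_A$ has zero derivative along $W_j'$ and along all lower registers. The same argument applies with $B,Q'',S''$ in place of $A,Q',S'$.

In both cases $v$ is feasible because $\cP$ is a product, and $\partial_vS=\partial_{v_j}S\ge0$.
\end{proof}

We now remove the influence of the boundary of $\Theta$ by passing to a Moreau envelope. Put $\mu=2\Lambda$ and define
\begin{align}\label{env}
F_i(x)=\min_{u\in\cP}\Big\{-Q_i(u)+\frac\mu2\|u-x\|^2\Big\},\qquad F=F_{M+1}.
\end{align}
We say that $x\in\R^n$ \emph{hits} a key $K$ in a register $W$ of level $j$ if $\|\Pi_W\Pi_\cP x-K\|<5r_j$. A point hits at most one element of each code.

\begin{lemma}\label{lem:env}
Problem \eqref{env} has a unique minimizer $p_i(x)$, and $\nabla F_i(x)=\mu(x-p_i(x))$. Moreover:
\begin{itemize}
\item[(i)] $\nabla F$ is $3\mu$-Lipschitz, and $F(x)-\inf F\le\Lambda2^J$ for $x\in\cP$.
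\item[(ii)] If $x$ hits none of $K_i,\dots,K_M$, then $\nabla F(x)=\nabla F_i(x)$.
\item[(iii)] If $K_i$ is a key in $\cC_0$, replacing it by another element of $\cC_0$ changes $\nabla F_i(x)$ by a vector of norm at most $\mu$ that lies in the span of the registers.
\item[(iv)] If $x$ does not hit $K_M$, then $\|\nabla F(x)\|\ge1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:counter}(i), the objective in \eqref{env} is strongly convex on $\cP$. This gives uniqueness and the gradient formula. The minimizer is the unique solution of
\begin{align}\label{fix}
p=\Pi_\cP\big(x+\nabla Q_i(p)/\mu\big),
\end{align}
and the right-hand side is a $\frac12$-contraction in $p\in\cP$. Hence $p_i$ is $2$-Lipschitz. Since $F\le0$ on $\cP$ and $F\ge-\Lambda2^J$ everywhere, (i) follows. A change of at most $\Lambda$ in $\nabla Q_i$ moves the solution of \eqref{fix} within $\cP$ by at most $2\Lambda/\mu=1$. This proves (iii).

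The projection onto $\cP$ acts separately on each register. By \eqref{fix} and Lemma \ref{lem:counter}(i), the points $p_i(x)$ and $\Pi_\cP x$ differ by at most $r_j/2$ in each register of level $j$. So if $x$ does not hit a key, the gates of that key vanish near $p_i(x)$. Under the hypothesis of (ii), we thus have $Q=Q_i$ near $p_i(x)$. Then $p_i(x)$ also solves \eqref{fix} for $Q$, which proves (ii).

Under the hypothesis of (iv), the point $p=p_{M+1}(x)$ satisfies $S(p)=0$. Let $v$ be the direction at $p$ given by Lemma \ref{lem:counter}(iii). Optimality of $p$ yields $\mu\langle p-x,v\rangle\ge\langle\nabla Q(p),v\rangle\ge1$, and (iv) follows from $\|v\|\le2$.
\end{proof}

\subsection{The Cost of Running the Counter}
Put $C_0=7\mu$, which is an absolute constant.

\begin{theorem}\label{th:code}
Let $r=C_0\epsilon/L$, $J\ge4$ and $2^JLr^2\le\Delta$. Suppose that $\Theta$ contains a translate of the body of a code system of scale $r$ and depth $J$. Put
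\[
h=\log|\cC_0|,\qquad Z=2^J\Big(1+\frac{\sigma^2h}{L^2r^2}\Big).
\]
If every code of the system has at least $Z^3$ elements, then $N^*(\epsilon)>Z/8$. The objectives that witness this bound satisfy $\|\nabla f\|\le LD/3$ on $\Theta$.
\end{theorem}

\begin{proof}
\emph{The instance.} Translate so that $\cP\subset\Theta$, and fix $x_0\in\cP$. Draw all keys independently and uniformly from their codes. Apply the preceding construction to the system divided by $r$, and set
\[
f_i(x)=\frac{Lr^2}{3\mu}F_i(x/r),\qquad f=f_{M+1}.
\]
Hits are understood after the same rescaling. By Lemma \ref{lem:env}(i), the pair $(f,x_0)$ satisfies Assumption \ref{as1}.

We have $\nabla f(x)=\frac L3(x-y)$ for some $y\in\cP$. This gives the gradient bound. It also shows that $x-\nabla f(x)/L\in\Theta$ for $x\in\Theta$, so $\cR(x)=\|\nabla f(x)\|$. Since $Lr/(6\mu)>\epsilon$, Lemma \ref{lem:env}(iv) shows that every $\epsilon$-stationary point hits $K_M$.

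Consider an algorithm with at most $Z/8$ queries, and count its output as one more query. There are then at most $Z/4$ queries. It suffices to show that the probability of success, averaged over the keys, is below $2/3$. For this we may fix the internal randomness of the algorithm.

\emph{An auxiliary oracle.} This oracle has a state $i$, initially $1$. On receiving a query $x$, it increases $i$ by one if $i\le M$ and $x$ hits $K_i$. It then returns $\nabla f_i(x)+\xi$, using the updated state. Let $\mathcal E$ be the event that some query received in a state $i$ hits a key $K_l$ with $l>i$.

By Lemma \ref{lem:counter}(ii), nothing in this interaction depends on $K_l$ until the state becomes $l$. A point hits at most one element of each code. Hence
\begin{align}\label{luck}
\mathbb P(\mathcal E)\le\frac Z4\cdot\frac M{Z^3}\le\frac1Z\le\frac1{16}.
\end{align}
Use the same noise for the true and auxiliary oracles. Outside $\mathcal E$, Lemma \ref{lem:env}(ii) shows that the two interactions coincide. In that case success requires the state to reach $M+1$.

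\emph{The time spent on one key.} Put $b=\lfloor\sigma^2h/(L^2r^2)\rfloor$. Call a key $K_i$ in $\cC_0$ \emph{fast} if state $i$ is reached and one of the first $b$ queries received in that state hits $K_i$. We claim that each such key is fast with probability at most $1/4$. This is clear if $b=0$, so let $b\ge1$.

Condition on $K_1,\dots,K_{i-1}$ and on the interaction up to the moment when the state becomes $i$, before any answer from $f_i$ is given. The key $K_i$ is still uniform on $\cC_0$. Let the next $b$ answers all come from $f_i$, regardless of hits, and pad the run with arbitrary queries if necessary. This changes nothing before the first hit of $K_i$, and these answers determine the next $b$ queries.

Let $\mathbb P_1$ be the joint law of $K_i$ and these answers. Let $\mathbb P_0$ be the joint law when the answers are generated with a fixed codeword in place of $K_i$. By Lemma \ref{lem:env}(iii), the two conditional means of each answer differ by at most $Lr/3$. The chain rule for relative entropy gives
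\begin{align}\label{kl}
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac{bL^2r^2}{18\sigma^2}\le\frac h{18}.
\end{align}
Under $\mathbb P_0$ the queries are independent of $K_i$. Since $b\le Z\le e^{h/3}$, one of them hits $K_i$ with probability at most $be^{-h}\le e^{-2h/3}$. By Lemma \ref{facts}(v) and $h\ge3\log16$, the probability of a hit under $\mathbb P_1$ is at most
\[
\frac{h/18+\log2}{2h/3}\le\frac14.
\]
This proves the claim.

\emph{Summing over the keys.} There are $2^J$ keys in $\cC_0$. Passing one that is not fast takes at least $b+1\ge Z/2^{J+1}$ queries. If all of them are passed within $Z/4$ queries, at least half must be fast. By Markov's inequality, this has probability at most $1/2$. Together with \eqref{luck}, the probability of success is at most $9/16<2/3$.
\end{proof}

\begin{remark}\label{rem:sub}
The Gaussian law is used only in \eqref{kl}. By Lemma \ref{lem:env}(iii), the theorem also holds for noise $N(0,\sigma^2\Pi_V)$, where $V$ is any subspace containing the registers. On the hard instances we also have $\lambda^{-1}\|x-\Pi_\Theta(x-\lambda\nabla f(x))\|=\|\nabla f(x)\|$ for $x\in\Theta$ and $0<\lambda\le3/L$. This covers the stepsize $1/(2L)$ used in the criterion of \cite{BJ}.
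\end{remark}

\subsection{General Constraint Sets}
We now find a code system inside a general convex set and obtain the main result.

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ with the following property. Put
\[
\delta=80C_0\epsilon/L,\qquad N_H=T_\epsilon\big(1+\sigma^2H(\delta)/\epsilon^2\big).
\]
Suppose that $T_\epsilon\ge C$, and that the compact convex set $\Theta$ contains a Euclidean ball of radius $\sqrt{\Delta/L}$ and dimension $k\ge C\log T_\epsilon\log N_H$. Then $N^*(\epsilon)\ge cN_H$.
\end{theorem}

\begin{proof}
Write the ball as $z+\{v\in V\mid\|v\|\le R\}$, where $R=\sqrt{\Delta/L}$ and $\dim V=k$. Let $r=C_0\epsilon/L$, so that $\delta=80r$. Let $J$ be the largest integer with $320r_J\le R$. Then $2^J\asymp T_\epsilon$ and $2^JLr^2\le\Delta$. If $C$ is large, we also have $J\ge4$ and $\delta\le R/4$. Put $H=H(\delta)$. Lemma \ref{facts}(i) gives $H\ge k\log2$.

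Choose the $2J+1$ registers other than $W_0$ as orthogonal subspaces of $V$, each of dimension $l=\lfloor k/(4J+2)\rfloor$. In a register of level $j$, take a maximal $10r_j$-separated subset of the ball of radius $40r_j$ about the origin. This is an $r_j$-code with at least $4^l$ elements. Any sum of points from these balls, including one more ball for $W_0$, has norm at most $40(2\sum_jr_j^2)^{1/2}\le80r_J\le R/4$. It remains to choose $\cC_0$.

\emph{Case 1: $H<6k$.} Let $W_0$ be the orthogonal complement in $V$ of the other registers, so that $\dim W_0\ge k/2$. Choose $\cC_0$ like the other codes. Then $k\log2\le h\le k\log9$ and $z+\cP\subset\Theta$.

\emph{Case 2: $H\ge6k$.} Take $x\in\Theta$ and a $(\delta/2)$-separated set $U\subset\Theta\cap\cB(x,\delta)$ with $e^H$ elements. The ball of radius $\delta$ in $V$ is covered by at most $17^k$ balls of radius $\delta/8$. Hence some $U'\subset U$ with $|U'|\ge e^H17^{-k}\ge e^{H/2}$ has a projection onto $V$ of diameter at most $\delta/4$. Set
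\[
W_0=V^\perp,\qquad\cC_0=\tfrac12\Pi_{V^\perp}(U'-x).
\]
Distinct points of $U'$ give points at distances in $[\delta/8,\delta]=[10r,80r]$. So $\cC_0$ is an $r$-code with $H/2\le h\le H$. For $u\in U'$ and $v\in V$ with $\|v\|\le R/4$,
\[
\frac{x+z}2+\frac12\Pi_{V^\perp}(u-x)+v=\frac u2+\frac{z+2v-\Pi_V(u-x)}2\in\Theta,
\]
because $\|2v-\Pi_V(u-x)\|\le R$. By convexity, $(x+z)/2+\cP\subset\Theta$.

In both cases $h\asymp H$ and $h\ge k\log2$, so $Z\asymp N_H$. Every code has at least $\min\{4^l,2^k\}$ elements. This is at least $Z^3$ when the constant in the hypothesis on $k$ is large enough. Theorem \ref{th:code} now applies.
\end{proof}

\begin{corollary}\label{cor:match}
Under the premises of Theorem \ref{th:main}, let $\gamma\ge1$.
\begin{itemize}
\item[(i)] If $d(\delta)\le\gamma H(\delta)$, then $cN_H\le N^*(\epsilon)\le C\gamma N_H$.
\item[(ii)] Suppose $H(s)\le\gamma(\delta/s)^3H(\delta)$ for all $0<s\le\delta$, and let $LD/3\le G\le L\Delta/\epsilon$. For objectives with $\|\nabla f\|\le G$ on $\Theta$, the sample complexity lies between $cN_H$ and $\tilde{\mathcal O}(\gamma N_H)$.
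\end{itemize}
\end{corollary}

\begin{proof}
We have $d(\epsilon/L)\le Cd(\delta)$ and $H_3(\epsilon/L)\le CH_3(\delta)$. Combine Theorems \ref{th:width}, \ref{th:multi} and \ref{th:main} with the gradient bound in Theorem \ref{th:code}.
\end{proof}

The next corollary treats the noise assumption of \cite{BJ}, which bounds only the total variance.

\begin{corollary}\label{cor:var}
Put $N_\tau=T_\epsilon(1+\tau^2/\epsilon^2)$. Suppose that $T_\epsilon\ge C$ and that $\Theta$ contains a ball of radius $\sqrt{\Delta/L}$ and dimension $k\ge C\log T_\epsilon\log N_\tau$. Then the worst-case sample complexity on $\Theta$, over unbiased oracles with $\E\|\xi\|^2\le\tau^2$, has order $N_\tau$. The lower bound holds for one fixed Gaussian noise law.
\end{corollary}

\begin{proof}
Use the code system of Case 1 above, for which $h\asymp k$, and the noise $N(0,\frac{\tau^2}k\Pi_V)$. Then $Z\asymp N_\tau$, and Theorem \ref{th:code} applies by Remark \ref{rem:sub}. The upper bound is that of \cite{GLZ}. It also follows from the proof of Theorem \ref{th:width}, because $Y\le r\|\bar\xi\|$.
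\end{proof}

\section{EXAMPLES}\label{sec:ex}
We begin with two families covered by Corollary \ref{cor:match}(i). The first includes Euclidean balls and cubes, and any problem \eqref{p0} whose Slater point is at distance at least $\sqrt{\Delta/L}$ from the boundary of $\Theta$.

\begin{corollary}\label{cor:ball}
Let $T_\epsilon\ge C$. In each case below, $N^*(\epsilon)\asymp\bar N$ provided that $k\ge C\log T_\epsilon\log\bar N$.
\begin{itemize}
\item[(i)] $\Theta$ contains an $n$-dimensional ball of radius $\sqrt{\Delta/L}$. Here $k=n$ and $\bar N=T_\epsilon(1+n\sigma^2/\epsilon^2)$.
\item[(ii)] $\Theta$ is the unit nuclear-norm ball of $q\times q$ matrices, with the Frobenius inner product, and $\Delta\le L$. Here $k=q$ and
\[
\bar N=T_\epsilon\Big(1+\frac{\sigma^2q}{\epsilon^2}\min\Big\{q,\frac{L^2}{\epsilon^2}\Big\}\Big).
\]
\end{itemize}
\end{corollary}

\begin{proof}
In case (i), $H(\delta)\ge n\log2$ and $d(\delta)\le n$.

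In case (ii), matrices supported on $l$ fixed rows have rank at most $l$. So $\Theta$ contains a ball of dimension $lq$ and radius $l^{-1/2}$ for each $l\le q$. The choice $l=1$ supplies the ball required by Theorem \ref{th:main}. The choice $l=\min\{q,\lfloor\delta^{-2}\rfloor\}$ gives $H(\delta)\ge cq\min\{q,\delta^{-2}\}$. A standard Gaussian matrix has expected operator norm at most $2\sqrt q$, so $d(\delta)\le\min\{q^2,4q/\delta^2\}$.

In both cases Lemma \ref{facts}(ii) gives $H(\delta)\asymp d(\delta)$, and Corollary \ref{cor:match}(i) applies.
\end{proof}

For the simplex and the $\ell_p$ balls we apply Theorem \ref{th:code} directly, which avoids the hypothesis on an inscribed ball.

\begin{corollary}\label{cor:lp}
Let $L=\Delta=\sigma=1$, $1\le p<2$ and $a=2p/(2-p)$. Let $\epsilon$ be smaller than a constant depending on $p$, and let $n\ge\epsilon^{-a-1}$.
\begin{itemize}
\item[(i)] On the unit $\ell_p$ ball of $\R^n$, we have $N^*(\epsilon)\ge c_p\,\epsilon^{-4-a}\log n$, even for objectives with $\|\nabla f\|\le1$ on the ball.
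\item[(ii)] On the unit $\ell_1$ ball and on the probability simplex, $N^*(\epsilon)\asymp\epsilon^{-6}\log n$.
\item[(iii)] If $p\le6/5$ and $\|\nabla f\|\le1$ on the ball, Algorithm \ref{alg2} attains the bound in (i) up to a power of $\log(1/\epsilon)$.
\end{itemize}
\end{corollary}

\begin{proof}
Constants in this proof may depend on $p$.

(i) Let $r=C_0\epsilon$ and $l_0=\lceil144(a+1)\rceil$. Let $J$ be the largest integer with $30\,l_0^{1/a}\sum_{j=0}^Jr_j\le1/2$. Then $2^J\asymp\epsilon^{-2}$ and $2^Jr^2\le1$. Set one coordinate aside, and take as registers $2J+2$ disjoint groups of $\lfloor(n-1)/(2J+2)\rfloor$ other coordinates.

Let $l\le\epsilon^{-a}\le n^{a/(a+1)}$. In a register of level $j$, multiply the vectors of Lemma \ref{facts}(iii) by $15r_j/\sqrt l$. This gives an $r_j$-code whose elements have $\ell_p$ norm $15r_jl^{1/a}$. For small $\epsilon$, the logarithm of its size lies between $l\log n/(16(a+1))$ and $l\log n$.

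Use $l=\lfloor(30r)^{-a}\rfloor\ge l_0$ for $\cC_0$, and $l=l_0$ for all other codes. By the triangle inequality, $\cP$ lies in the unit $\ell_p$ ball. We have $h\asymp\epsilon^{-a}\log n$ and $Z\asymp\epsilon^{-4-a}\log n$. Since $4+a\le2(a+1)$, we get $Z\le n^3$ for small $\epsilon$. Every code has at least $n^9$ elements, so Theorem \ref{th:code} proves (i).

(ii) For $p=1$, all points of $\cP$ are nonnegative and have the same coordinate sum, which is at most $1$. A translation along the spare coordinate places $\cP$ in the simplex. The lower bound therefore holds on both sets. Both have Gaussian width at most $\sqrt{2\log(2n)}$, so $d(\epsilon)\le2\epsilon^{-2}\log(2n)$. Theorem \ref{th:width} gives the upper bound.

(iii) A ball of radius $s/5$ contains at most one point of an $(s/2)$-separated set. Lemma \ref{facts}(iv) thus gives $H(s)\le Cs^{-a}\log n$ for $s\le1$. For $p\le6/5$ we have $a\le3$, so $H_3(\epsilon)\le C\epsilon^{-a}\log n$. Apply Theorem \ref{th:multi} with $G=1$.
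\end{proof}

In the setting of Corollary \ref{cor:lp}, the cube $n^{-1/p}[-1,1]^n$ lies in $\Theta\cap\cB(0,\epsilon)$. For $p>1$, the bound of Theorem \ref{th:width} is therefore polynomial in $n$, while the bound of Theorem \ref{th:multi} is logarithmic in $n$ for $p\le6/5$. For $6/5<p<2$ we have not determined whether the lower bound is attained.

\end{document}
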